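# Decision-Theoretic Search Control without Subtree Independence in Markov Win/Loss Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-theoretic control of game-tree search usually assumes that work in one subtree says nothing about any other. This fails when evaluations are noisy observations of true values, or when sibling values are correlated. This paper removes the assumption for games with two outcomes and no chance moves. Each subtree may depend on the rest of the tree through the description and the hidden value of its root. I give an exact formula for the effect of one expansion, and a related upper bound on the value of any adaptive search. For a model given by explicit tables, these yield a polynomial-time controller that makes $O(md^2(T/\varepsilon)^6)$ expansions in expectation. Its probability of choosing a winning move is at least that of the best controller with $T$ expected expansions, less $\varepsilon$. Here $m$ is the number of top-level moves and $d$ is the depth. With three outcomes, a valuable set of evaluations can have no valuable proper subset. With an unrestricted number of outcomes, no polynomial-time controller has such a guarantee unless NP = RP.

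## 1 Introduction

Russell and Wefald [1989] proposed choosing each step of a search by its expected effect on the final decision. Russell [1990] applied the idea to single successors, and derived criteria under which a step has no value. Two assumptions make that analysis tractable. A computation is valued as though nothing would follow it, and expanding a node leaves the values of other subtrees unchanged. Russell suggested that the techniques should extend to other backing-up functions, including the Bayesian ones of Hansson and Mayer [1989], because they rest mainly on monotonicity.

This leaves a basic question. Can an efficient controller be guaranteed to decide as well as the best possible controller, at a comparable cost, when subtrees are dependent? Dependence is hard to avoid. If a max node looks won and its first successor proves lost, its other successors become more promising.

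I show that the answer is yes, at polynomial cost, for explicitly specified Markov models of win/loss games. Siblings may be correlated in any way consistent with min and max.

The closest published guarantees that I know concern Boolean functions of independent bits. O'Donnell, Saks, Schramm and Servedio [2005] bound what an adaptive procedure can learn by the influences of the bits it reads. Blanc, Lange and Tan [2021] and Nadimpalli, Qiao and Rubinfeld [2025] derive competitive query strategies from that inequality. Duminil-Copin, Raoufi and Tassion [2019] extend the inequality to a class of positively dependent distributions. Its analogue is false in the present setting (Section 4.2).

Within search control, Baum and Smith [1997] value leaves under an independence assumption. Hay et al. [2012] and Tuisov [2026] formulate the optimal controller and describe failures of one-step rules. Krause and Guestrin [2009] show that exact optimization of information value is hard even in simple graphical models. These works do not give a guarantee of the kind proved here.

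The argument has four steps:

1. Find the exact effect of one expansion. It involves the product of two probabilities: that the line to the node is won throughout, and that it is lost throughout.
2. Bound the value of an entire search using the smaller of those two probabilities.
3. Build a controller that looks for informative nodes at which both probabilities are appreciable.
4. Prove its guarantee, and show what goes wrong with more outcomes.

## 2 The value of a partially searched game

### 2.1 The model

Each node $v$ has an observable *description* $z$, from a finite set, and a hidden *value* $B_v\in\{0,1\}$. Value 1 means a win for the player choosing at the top level. The description specifies the node's level, its number of successors, and whether it is a max node, a min node or a leaf. It may also contain static evaluations and other features. A leaf's description need not reveal its value.

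There are $m$ top-level moves, at level 1. Their descriptions are known, and their values have an arbitrary joint distribution. All nodes at level $d+1$ are leaves.

The successors of a non-leaf node with description $z$ and value $x$ are drawn in two stages, using fresh randomness:

- The *report* $r$, which lists their descriptions, is drawn from $Q_x(r\mid z)$.
- Their vector of values $y$ is drawn from $K_x(y\mid z,r)$.

The only constraint on these distributions is that $\max_i y_i=x$ at a max node and $\min_i y_i=x$ at a min node. If $r$ is impossible under $x$, define $K_x$ by giving every successor the value $x$.

I call this a *Markov win/loss game*. It is specified by tables listing the nonzero probabilities, which are rational. The class includes win/loss games with independent subtrees, top-down models such as that of Beal [1980], and either of these with independent noisy evaluations of the true values.

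A *controller* may expand a non-leaf node if it is at the top level or its parent has been expanded. Expansion reveals the node's report. The nodes currently available for expansion form the *frontier*. The controller may be adaptive and randomized. It finally chooses a move $A$, and its *utility* is $E[B_A]$.

A program that generates $T$ successors one at a time can be simulated with at most $T$ expansions. The comparisons below therefore include fine-grained controllers. In the other direction, an expansion costs at most $b$ generations when the branching factor is at most $b$.

### 2.2 How evidence is propagated

Let $H$ be a search history. Posterior probabilities can be found by belief propagation [Pearl, 1988]. Put $\ell_v(x)=1$ at unexpanded nodes. At an expanded node $v$, with successors $v1,v2,\ldots$, put

$$
\ell_v(x)=Q_x(r\mid z)\sum_y K_x(y\mid z,r)\prod_i \ell_{vi}(y_i). \tag{1}
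$$

The controller's choices depend only on reports it has seen and on its own coins, so they supply no additional evidence. Conditioning on $H$ therefore has these effects:

- The top-level distribution is reweighted by $\prod_a\ell_a(x_a)$.
- At an expanded node, the observed report becomes certain under both values, and $K_x(y\mid z,r)$ is reweighted by $\prod_i\ell_{vi}(y_i)$.
- The distributions at unexpanded nodes are unchanged.

If a normalizing constant for $K_x$ is zero, that value $x$ is impossible, and we leave $K_x$ as it was.

Reweighting cannot enlarge a support, so the min and max constraints still hold. Thus **the posterior is again a Markov win/loss game**, with each generated node having its own description. All the definitions and results that follow can be applied after any history.

Write $\mu_a$ for the current probability that move $a$ wins. Along any search, $\mu_a$ is a martingale in $[0,1]$. If step $t$ expands a node under move $a$, let $D_t$ be the resulting change in $\mu_a$. Orthogonality of martingale increments gives the standard bound

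$$
E\sum_t D_t^2\le m/4. \tag{2}
$$

## 3 The value of one more expansion

Consider a top-level max node $a$, a min node $v$ below it, and a successor $u$ of $v$. If $a$ is won, then $v$ is won with some probability $k$, and in that case $u$ must be won. If $a$ is lost, then $v$ must be lost, and $u$ is lost with some probability $k'$. The line is therefore won throughout with probability $\mu_a k$, and lost throughout with probability $(1-\mu_a)k'$.

In general, define

$$
k_i(z,r)=
\begin{cases}
K_1(y_i=1\mid z,r)&\text{at a max node},\\
K_0(y_i=0\mid z,r)&\text{at a min node}.
\end{cases}
$$

Start with $(W_a,L_a)=(\mu_a,1-\mu_a)$ and propagate downward:

$$
(W_{vi},L_{vi})=
\begin{cases}
(k_iW_v,\;L_v)&\text{at a max node},\\
(W_v,\;k_iL_v)&\text{at a min node}.
\end{cases} \tag{3}
$$

For a frontier node $u$, the *weights* $W_u$ and $L_u$ are the probabilities that every node on the line from the top level to $u$ is won, or lost, respectively. Beyond the frontier, (3) defines the weights as functions of reports not yet seen. In all cases $\min(W_u,L_u)\le 1/2$.

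For a non-leaf node $u$ with description $z$, put

$$
M(r\mid z)=\min\{Q_0(r\mid z),Q_1(r\mid z)\},
\qquad
\theta_u=1-\sum_r M(r\mid z). \tag{4}
$$

Thus $\theta_u$ is the total variation distance between the two distributions of its report. In the posterior game, it is zero at nodes already expanded.

**Lemma 1.** *Let $u$ be a frontier node under move $a$, and let $\mu_a'$ be the probability that $a$ wins after $u$ is expanded. Then*

$$
\Delta_u:=E(\mu_a'-\mu_a)_+
=\tfrac12E|\mu_a'-\mu_a|
=\theta_uW_uL_u. \tag{5}
$$

*Proof.* The values along the line form a two-state Markov chain. At either kind of node,

$$
P(B_{vi}=1\mid B_v=1)-P(B_{vi}=1\mid B_v=0)=k_i.
$$

These differences multiply along the chain, so $\operatorname{Cov}(B_a,B_u)=W_uL_u$.

Given $B_u$, the report is independent of $B_a$. Hence, for any set $F$ of reports,

$$
E[(\mu_a'-\mu_a)\mathbf 1_F]
=\operatorname{Cov}(B_a,\mathbf 1_F)
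=W_uL_u\,[Q_1(F\mid z)-Q_0(F\mid z)].
$$

Maximizing over $F$ gives $\Delta_u=\theta_uW_uL_u$. The remaining equality holds because $\mu_a'-\mu_a$ has mean zero. ∎

The quantity $\Delta_u$ is equation (4) of [Russell, 1990], with the move's own current value as the level to be exceeded. The proof also confirms the monotonicity expected there. Since the covariance is nonnegative, evidence for a win at $u$ cannot lower the probability of a win at $a$.

## 4 Irrelevance criteria for whole searches

### 4.1 The general bound

A small $\Delta_u$ does not immediately justify ignoring $u$, since other computations might make it important. The next result limits all such interactions. Its proof uses the idea behind Aaronson's [2006] classical adversary method: compare two inputs, and charge each query to the input from which a difference is harder to locate.

**Theorem 2.** *In a Markov win/loss game, let any controller expand the random set of nodes $S$ and choose move $A$. Then*

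$$
E[B_A]\le \max_a\mu_a+
2E\sum_{u\in S}\theta_u\min(W_u,L_u). \tag{6}
$$

*The weights are those given by (3) in the game as it stands before the controller starts.*

*Proof.* We construct two random games $\omega$ and $\omega'$. Draw their top-level value vectors independently, and proceed downward.

A node with the same description and value in both games receives identical subtrees. A node with the same description and different values is *split*. Call the game in which it has value 0 *low* at that node, and the other game *high*.

At a split non-leaf node, give both games report $r$ with probability $M(r\mid z)$. With the remaining probability $\theta$, declare the node *exposed*. In that case draw the low and high reports from $(Q_0-M)/\theta$ and $(Q_1-M)/\theta$, and complete the two subtrees independently.

If the node is not exposed, draw its successors' values from $K_0$ in the low game and from $K_1$ in the high game, and continue recursively. At a max node all the low values are 0. At a min node all the high values are 1. A split successor is therefore low in the same game as its parent.

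Given both top-level vectors, each game has the correct distribution conditional on its own vector. In particular, $\omega'$ is independent of the top-level values of $\omega$.

Run the controller on both games with the same coins, obtaining $(S,A)$ and $(S',A')$. The runs agree until an exposed node is expanded. With $B$ denoting values in $\omega$, we obtain

$$
\begin{aligned}
E[B_A]
&\le E[B_{A'}]+P(A\ne A')\\
&\le\max_a\mu_a+\sum_uP(u\text{ exposed},\ u\in S\cap S').
\end{aligned} \tag{7}
$$

Fix a position $u$ in the tree, under move $a$. By symmetry, it suffices to treat the case in which $\omega$ is low, and double the result. If $u$ is exposed, the reports on the line above it agree, so its weights are the same in both games.

*Case $W_u\le L_u$.* The same pair of games can be constructed by drawing all of $\omega$ first. Then draw the top-level vector of $\omega'$ and work downward. At a split node where $\omega$ is low and has report $r$, declare exposure with probability $1-M(r\mid z)/Q_0(r\mid z)$. At an unexposed max node, draw the high successor values afresh from $K_1$. This is valid because the low successors all have value 0, and their subtrees in $\omega$ have the same distribution whichever of them become split.

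For $u$ to be split with $\omega$ low, move $a$ must win in $\omega'$. Each fresh draw at a max node on the line must also give value 1 to the next node. Conditional on $\omega$, the probability that $u$ is exposed with $\omega$ low is thus at most

$$
W_u\,\mathbf 1\{B_u=0\}
\left(1-\frac{M(r_u\mid z_u)}{Q_0(r_u\mid z_u)}\right). \tag{8}
$$

Neither the weights of $u$ nor the event $u\in S$ depends on $r_u$ or on anything below $u$. Given $B_u=0$, the last factor in (8) averages to $\theta_u$. This case therefore contributes at most

$$
E[\mathbf 1\{u\in S,\ W_u\le L_u\}\,\theta_uW_u].
$$

*Case $L_u<W_u$.* Draw $\omega'$ first, and exchange 0 with 1 and max with min. The same argument, applied to $S'$, gives at most

$$
E[\mathbf 1\{u\in S,\ L_u<W_u\}\,\theta_uL_u].
$$

Adding the two cases, doubling, and substituting in (7) proves the theorem. ∎

Equation (6) is a quantitative form of the two alpha-beta cutoffs. A node contributes little if its line is unlikely to be won throughout, or unlikely to be lost throughout.

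### 4.2 When single steps suffice

Suppose that the tree is known and that the only computations are evaluations of its nodes, taken in any order. The evaluations may be noisy, and are independent given the true values. This is a special case of the model. Regard the tree as already expanded, and give each node an extra successor for every available evaluation. That successor copies the node's value, and expanding it produces one leaf whose description is the signal.

**Corollary 3.** *Suppose that expanding any frontier node produces only leaves, and let $T,\varepsilon>0$. Repeatedly expand a node with the largest current $\Delta_u$, stop when every $\Delta_u\le(\varepsilon/2T)^2$, and choose a move with the largest $\mu_a$. This rule makes at most $m(T/\varepsilon)^4$ expansions in expectation. Its utility is at least that of any controller with at most $T$ expected expansions, less $\varepsilon$.*

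*Proof.* At the final history $H$, each frontier node satisfies

$$
\theta_u\min(W_u,L_u)\le\sqrt{\Delta_u}\le\varepsilon/(2T).
$$

Run a rival controller from the beginning on the same game, with independent coins. Given $H$, it is a controller for the posterior game. Apply Theorem 2 and average over $H$ to obtain the claim about utility.

By Lemma 1, each step taken has conditional expectation $E[D_t^2]\ge(2\Delta_u)^2\ge\varepsilon^4/(4T^4)$. Equation (2) gives the bound on expansions. ∎

The minimum in (6) cannot be replaced by any constant multiple of the product. Take a binary tree of even height $h$, with alternating max and min levels and a root equally likely to be won or lost. Give each won max node exactly one won successor, and each lost min node exactly one lost successor, chosen uniformly. Such inputs were used by Saks and Wigderson [1986]. Allow exact evaluations at the bottom level only.

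Each evaluation has $\Delta_u=2^{-h}/4$. Yet randomized depth-first search determines the root with at most $3^{h/2}$ expected evaluations on every input [Snir, 1985]. The expected sum of the initial single-step values over that search tends to zero, although the search removes all uncertainty about the move.

## 5 Implementation

In the general model, an informative node may lie many levels beyond the frontier. Exponentially many lines may have large weights, while only a few lead to evidence. Descriptions can show which lines these are without saying anything about who wins. The controller therefore needs a guide to where evidence can be found.

Given $T\ge1$ and $0<\varepsilon<1$, put

$$
\lambda=\frac1{\lceil16T/\varepsilon\rceil},
\qquad
\bar N=\frac{4md^2}{\lambda^6}.
$$

For $0<x\le1$, let $[x]$ be the largest integer power of $1-1/(2d)$ not exceeding $x$, and put $[0]=0$. Give a frontier node the rounded weight $w_u=[W_uL_u]$. Beyond the frontier, put $w_{vi}=[w_vk_i]$. A non-leaf node undergoes at most $d$ roundings, so

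$$
w_u\le W_uL_u\le2w_u. \tag{9}
$$

Call an unexpanded non-leaf node *relevant* if $w_u\ge\lambda^2$, and *irrelevant* otherwise. An irrelevant node has no relevant descendants, and satisfies

$$
\min(W_u,L_u)\le2\lambda. \tag{10}
$$

Define the *promise* $G(z,w)$ to be zero if $z$ is a leaf or $w<\lambda^2$. Otherwise, writing $r=(z_1,z_2,\ldots)$, let $G(z,w)$ be

$$
1-\sum_r M(r\mid z)\prod_i\Bigl(1-G\bigl(z_i,[w\,k_i(z,r)]\bigr)\Bigr), \tag{11}
$$

rounded down to a multiple of $\lambda$. Write $G_u=G(z_u,w_u)$.

A *probe* from a frontier node is a depth-first search that expands only nodes of positive promise. It uses the weights defined at its start throughout. After expanding $v$, it tosses a coin with heads probability $\theta_v$. The whole probe ends at the first head, or when the depth-first search is complete.

The controller is as follows:

1. Compute the posterior and the weights of the frontier nodes.
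2. If some frontier node has positive promise, probe it and return to step 1.
3. Otherwise choose a move with the largest $\mu_a$.

To bound the running time, also stop and choose a move after $\lceil2\bar N/\varepsilon\rceil$ expansions.

The promise table is computed once, from the bottom level upward. It has $O(d\log(1/\lambda))$ entries for each description, all multiples of $\lambda$. Each posterior calculation takes polynomial time in the sizes of the model and the explored tree. Exact arithmetic suffices, since a message in (1) has a denominator whose length is polynomial in those sizes. The expected running time, including the rational coin tosses, is therefore polynomial in the size of the tables, $T$ and $1/\varepsilon$.

## 6 Performance

**Theorem 4.** *For every Markov win/loss game given by explicit tables, every $T\ge1$ and every $0<\varepsilon<1$, the controller of Section 5 makes at most*

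$$
4md^2\lceil16T/\varepsilon\rceil^6
$$

*expansions in expectation. Its expected running time is polynomial in the size of the tables, $T$ and $1/\varepsilon$. Its utility is at least that of any controller with at most $T$ expected expansions, less $\varepsilon$.*

The rival knows the model and pays nothing for its deliberation. Against rivals with a hard integer budget of $T$ expansions, $d$ can be replaced by $\min(d,T)$, by treating nodes at level $T+1$ as leaves.

The running time has been established. Until the end of Section 6.3, ignore the cutoff on the number of expansions.

### 6.1 Separating evidence from noise

For the analysis, generate the report of each unexpanded node $v$ in two stages. With probability $1-\theta_v$, draw it from $M/(1-\theta_v)$, regardless of $B_v$. Otherwise draw it from $(Q_{B_v}-M)/\theta_v$, and say that $v$ *leaks*. This standard decomposition preserves the distribution of the game. The controller is not told which nodes leak.

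Fix a history and its weights. Consider any procedure that tosses the coin of Section 5 after each relevant expansion, and halts on heads. Number its relevant expansions by $t$. Let $s$ be the probability that it tosses a head, and $j$ the probability that one of these expansions leaks. Let $\nu_t$ be the probability that none before $t$ has leaked, conditional on what the procedure has seen before step $t$. Then

$$
s=E\sum_t\theta_t,
\qquad
j=E\sum_t\theta_t\nu_t,
\qquad
j\le s\le2j. \tag{12}
$$

The equalities follow by summing over the time of the first head and the first leak. They imply $j\le s$. The second sum is also the probability of tossing a head with no leak at an earlier step. Any other head must follow a leak, which gives $s\le2j$.

### 6.2 The quality of the decision

Let $H$ be our final history, so that every frontier node has promise zero. Run a rival from the beginning on the same game, with independent coins, and condition on $H$. Let $T_H$ be its conditional expected number of expansions.

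Modify the rival so that it tosses the coin after each relevant expansion. On heads it halts and chooses an arbitrary move. This lowers its utility by at most $s$.

Track a potential $\Psi$ along the modified search, ignoring its expansions of nodes already expanded in $H$. Put $\Psi=1$ once a relevant node has leaked. Until then, put

$$
\Psi=1-\prod_{u\text{ on the frontier}}(1-G_u),
$$

where the frontier is that of $H$ together with the new expansions, and the weights remain those defined at $H$.

Initially $\Psi=0$. An irrelevant expansion leaves it unchanged. Before any relevant leak, expanding a relevant node $v$ increases its expectation by

$$
(\widetilde G_v-G_v)\prod_{u\ne v}(1-G_u)\le\lambda,
$$

where $\widetilde G_v$ is expression (11) before rounding. Hence $j\le\lambda T_H$, and (12) gives $s\le2\lambda T_H$.

Apply Theorem 2 to the modified rival. The relevant nodes contribute at most $s/2$ to the expected sum in (6). By (10), the irrelevant nodes contribute at most $2\lambda T_H$. The conditional utility of the original rival is therefore at most

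$$
\max_a\mu_a+2(s/2+2\lambda T_H)+s
\le\max_a\mu_a+8\lambda T_H. \tag{13}
$$

Averaging over $H$, its advantage is at most $8\lambda T\le\varepsilon/2$.

### 6.3 The number of expansions

Fix the history at the start of a probe. Let $n$ be the probe's number of expansions, and $s$ the probability that it ends on heads.

First we bound its length. Suppose the probe enters a node $v$, so that $G_v\ge\lambda$. If the coins were omitted, the depth-first search from $v$ would encounter no leak with probability at most $1-G_v$. This follows from (11) by induction on height. The induction holds conditionally on $B_v$, and uses the independence of the successors' subtrees given their descriptions and values.

With the coins restored, the search from $v$ therefore produces a head or a leak with probability at least $\lambda$. By (12), a head is at least as likely as a leak. Thus, whatever has happened before, the probe ends on heads within the subtree of $v$ with probability at least $\lambda/2$.

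The subtrees entered at any one level are disjoint, and at most one contains a head. The expected number entered at that level is consequently at most $2s/\lambda$. Summing over levels,

$$
E[n]\le2ds/\lambda. \tag{14}
$$

Next we bound what the probe learns. Just before step $t$, which expands $v$, condition on the observed history and on the absence of leaks in this probe. The reports seen during the probe then contribute likelihood factors $M(r\mid z)$, which do not depend on any hidden value. The values therefore have their distribution from the start of the probe, extended downward by the original distributions $K$.

Under this conditioning, the line to $v$ is won throughout with probability $W_v$ and lost throughout with probability $L_v$. Given the observed history alone, these probabilities are at least $\nu_tW_v$ and $\nu_tL_v$. Lemma 1 and (9) now give

$$
E[\,|D_t|\mid\text{history}]\ge2\lambda^2\theta_t\nu_t^2.
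$$

By Cauchy–Schwarz and (12),

$$
E\sum_t\theta_t\nu_t^2\ge j^2/s\ge s/4.
$$

Combining these bounds with (14), each probe satisfies

$$
E\sum_t|D_t|\ge\frac{\lambda^2s}{2}\ge\frac{\lambda^3}{4d}E[n]. \tag{15}
$$

Let $N$ be the total number of expansions. Sum (15) over the probes, and use Cauchy–Schwarz with (2):

$$
\frac{\lambda^3}{4d}E[N]
\le E\sum_{t\le N}|D_t|
\le\sqrt{E[N]\,m/4}.
$$

Hence $E[N]\le\bar N$. By Markov's inequality, the cutoff is reached with probability at most $\varepsilon/2$, so it lowers utility by at most that amount. Together with (13), this proves Theorem 4. ∎

### 6.4 More than two outcomes

The model extends directly to a larger finite set of values in $[0,1]$, with the same min and max constraints. Corollary 3 does not extend, even to games with draws.

**Proposition 5.** *For every $h\ge1$, there is a Markov game with values $0,\frac12,1$ and a search state with $2^{h-1}$ frontier nodes, each having only leaves as successors, with the following property. Expanding all of them gains $1/8$ in utility. Expanding fewer, even adaptively, gives no information about any top-level value.*

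*Proof.* There are two moves, independently and uniformly worth $\frac12$ or $1$. The second is a leaf with an uninformative description.

The first starts a binary tree of *working nodes*, alternately max and min. Each holds a bit $x$, encoded as the value $(1+x)/2$ at a max level and $x/2$ at a min level. Its two working successors hold bits chosen uniformly subject to having parity $x$. It also has an *anchor*, a leaf with the same value as itself and an uninformative description. The anchor ensures that the min or max constraint holds. Working nodes at level $h+1$ are leaves whose descriptions reveal their bits.

Suppose that the first $h-1$ levels have been expanded. The bottom bits are independent and uniform, and their parity determines the first move's value. A search that omits any frontier node learns nothing about that parity, and has utility $3/4$. Expanding them all gives utility $7/8$. ∎

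With more values, the difficulty extends to every efficient controller.

**Theorem 6.** *Suppose that the finite set of values is part of the input. Unless NP = RP, no controller has both the utility guarantee and the polynomial expected running time of Theorem 4 on all explicitly tabulated Markov games. This holds even for two moves and $\varepsilon=1/16$.*

*Proof.* Take a 3-CNF formula with $n$ variables and $c$ clauses, padded so that $n\ge c$. Use the two top-level moves of Proposition 5. The first has value $(1+x)/2$. It has an anchor and one working successor, which starts a binary tree of depth $cn^2$. A line through this tree spells out $cn$ truth assignments in succession.

A working node has a hidden state. This is either *dead*, or consists of $x$, a clause and a flag. At the start of each assignment, the clause is chosen uniformly and the flag is cleared. The flag is set when a branch satisfies that clause. If the assignment ends with the flag clear, the state becomes dead permanently.

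Encode the $4c+1$ states by distinct values, in $[0,\frac12]$ at min levels and in $[\frac12,1]$ at max levels. Add anchors as before. A bottom leaf reveals $x$ if it is alive, and otherwise reveals only that it is dead. No other description is informative. The tables have polynomial size.

If the formula is satisfiable, a rival can follow a line that repeats a satisfying assignment. It obtains utility $7/8$ with $T=cn^2+1$ expansions.

Whether a controller ever sees a live leaf is independent of $x$. If it does so with probability $p$, its utility is at most $3/4+p/8$. The assumed guarantee therefore requires $p\ge1/2$. If $t$ is the polynomial bound on its expected running time, it sees a live leaf within time $4t$ with probability at least $1/4$.

Simulate the controller for time $4t$, answering that every bottom leaf is dead. This agrees with a real run until the first live leaf, and generates at most $8t$ bottom leaves, chosen independently of the game. A line containing no satisfying assignment is alive with probability at most $(1-1/c)^{cn}\le e^{-n}$. Thus, with probability at least $1/4-8te^{-n}$, one of the simulated lines contains a satisfying assignment. Checking those assignments puts 3-SAT in RP. ∎

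## 7 Conclusions

In explicitly specified Markov win/loss games, a polynomial-time controller can approach the decision quality of the optimal controller, using polynomially more search. Subtree independence is not needed. The essential property is that a lost max node and a won min node determine the values of all their successors. This gives both the product in (5) and the minimum in (6), and so ties the value of a whole search to quantities computed along single lines.

The exponents four and six are upper bounds, and I do not claim that either is optimal. No experiments have been run. The model excludes transpositions and chance moves, and its tables can be large when a node has many successors.

The main open case is a fixed number of outcomes greater than two. Proposition 5 rules out stopping rules based on small batches of evaluations, but Theorem 6 needs the number of outcomes to grow. A controller that plans combinations of evaluations might still achieve polynomial overhead in games with draws.
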